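\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Short Proofs for a Disclosure Game with Costly, Covert Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of Whitmeyer and Zhang (2022), a sender covertly acquires evidence at a cost and may pay a fee to certify it. We give a short proof, under the assumptions of their model, of their theorem that an equilibrium exists and need not be unique. Jensen's inequality reduces the sender's choice to a point in the plane, and the connectedness of an interval then yields an equilibrium. For a log-concave prior, the same reduction proves their second theorem: vanishing acquisition costs select the Pareto-worst free-learning equilibrium.
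\end{abstract}

\noindent\textbf{\textit{JEL Classifications:}} C72; D82; D83

\section{Introduction}

A manager privately investigates the value of an asset, paying more for a more informative investigation. She then either pays to have her finding certified or stays silent. What she wants to learn depends on how the market reads silence, and what silence means depends on what she learns. The main theorem of \citet[Theorem 4.4]{wz}, henceforth WZ, says that these two requirements can always be met together, sometimes in more than one way. Their other theorem (Theorem 5.2) says that, as learning becomes cheap, equilibria approach the Pareto-worst equilibrium of the game in which it is free. This paper gives elementary proofs of both.

WZ obtain existence by following the lowest posterior mean that the sender acquires as the receiver's conjecture varies. They show that her best response is unique, using the duality of \citet{dm} and a lemma of \citet{abss}. They then identify cases in which it has exactly two support points at every conjecture, deduce continuity from Berge's theorem, and apply Brouwer's theorem.

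We follow two other quantities: the probability $p$ that the sender is silent, and the integral $m$ of the state over that event. Her problem is concave in $(p,m)$, and the receiver's conjecture $\alpha$ is correct when $m=\alpha p$. Because this condition is linear in $(p,m)$, two best responses that violate it in opposite directions can be averaged into one that satisfies it. Uniqueness of best responses is therefore unnecessary, and so is duality. The condition also remains meaningful when the sender learns nothing or is never silent, so there are no cases to distinguish.

Our existence proof assumes a prior with a positive density on $[0,1]$ and a cost given by a bounded, strictly convex function of the posterior mean. For the selection theorem we add log-concavity of the prior. WZ assume all of this, so both of their theorems follow in full.

After a review of earlier work, Section~\ref{model} sets out the game and its reduction to the plane. Section~\ref{bench} treats free evidence, Section~\ref{main} existence and multiplicity, and Section~\ref{limit} selection. Section~\ref{disc} records the role of each assumption. Appendix~\ref{eqdef} matches our equilibrium concept to that of WZ, and Appendix~\ref{proofs} holds the remaining proofs. The whole existence proof is in Appendices~\ref{pfreduce} and~\ref{pfmain}.

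\subsection{Related Work}

The model, the two theorems, the two corollaries and the costless benchmark are due to WZ, as is the uniform-quadratic example. So is the idea of searching over the receiver's belief after silence. Our Jensen step is the pooling argument of their Lemmas 4.1 and 4.2, which has antecedents in \citet{pei} and in rational inattention \citep{mm}. We prove every result of WZ that we use, and we know of no other proof of their two theorems.

Our remaining tools are classical. The set of feasible pairs $(p,m)$ is the lift zonoid of the prior \citep{km}, and the inequality that locates its boundary is the Neyman--Pearson argument. The connectedness step is the standard elementary proof of the theorem of \citet{kak} on an interval. The consequence of log-concavity that we need appears in \citet{bb}, and we include its short proof. What we add is the choice of coordinates in which these tools suffice.

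Costly disclosure of exogenous evidence goes back to \citet{jov} and \citet{ver}. \citet{bch} allow random disclosure costs and, with evidence still exogenous, obtain existence from a scalar equation for the non-disclosure price. \citet{dks}, \citet{shi} and \citet{esc} let the sender choose her evidence, but do not charge her for its informativeness. Selection of the worst free-learning equilibrium by vanishing costs was found earlier, in bilateral trade, by \citet{rrs}.

\section{The Model}\label{model}

The state $\theta\in[0,1]$ has cdf $F$, a strictly positive density, and mean $\mu$. The sender (she) chooses any signal about $\theta$ and observes the resulting posterior mean $x$. The signal costs $\kappa\,\E[c(x)]$, where $\kappa\ge0$ and $c$ is strictly convex and bounded on $(0,1)$, with $c(\mu)=0$. We take $c$ to be continuous on $[0,1]$. This is without loss: $c$ has finite limits at $0$ and $1$, and these two posterior means have probability zero under every signal.

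Having seen $x$, the sender either certifies it for a fee $\gamma>0$ or withholds it. The receiver (he) sees the certificate, if there is one, but not the choice of signal. He takes an action $a\in[0,1]$ and gets $-(a-\theta)^2$. The sender gets $a$, less her costs. WZ also assume that $F$ is strictly log-concave and that $c$ is twice differentiable. We invoke such conditions only where stated.

A \textbf{plan} is a signal together with a possibly random certification rule. Let $w=1$ if the sender withholds and $w=0$ if she certifies. Her decision depends only on her signal and on independent randomization, so $\E[\theta\mid x,w]=x$. The receiver answers a certificate $x$ with the action $x$, and silence with some action $\alpha\in[0,1]$. The sender's payoff is thus
\begin{equation}\label{payoff}
\E\bigl[w\alpha+(1-w)(x-\gamma)-\kappa c(x)\bigr].
\end{equation}
A plan and a number $\alpha\in[0,1]$ form a (covert) \textbf{equilibrium} if the plan maximizes \eqref{payoff}, and $\alpha=\E[\theta\mid w=1]$ whenever $\Pr(w=1)>0$.

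The \textbf{summary} of a plan is the pair
\[
p=\E[w],\qquad m=\E[w\theta]=\E[wx].
\]
Let $Z$ be the set of all summaries. The average withheld and certified posterior means are $x_W=m/p$ and $x_C=(\mu-m)/(1-p)$. A plan is \textbf{coarse} if $x=\E[x\mid w]$ almost surely, so that the sender withholds only $x_W$ and certifies only $x_C$. On $Z$, define
\[
K(p,m)=p\,c(x_W)+(1-p)\,c(x_C),\qquad
u_\alpha(p,m)=(\alpha+\gamma)p-m-\kappa K(p,m),
\]
where a term with zero weight is read as zero.

\begin{lemma}\label{reduce}
The set $Z$ is compact and convex, and $K$ is continuous and convex on it. A plan with summary $(p,m)$ and a number $\alpha\in[0,1]$ form an equilibrium if and only if
\begin{equation}\label{E}\tag{E}
(p,m)\in\argmax_{Z}u_\alpha,\qquad m=\alpha p,
\end{equation}
and, in case $\kappa>0$, the plan is coarse.
\end{lemma}

The summary determines the sender's payoff before acquisition costs, and a coarse plan is the cheapest way to produce a given summary.

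\section{Costless Evidence Benchmark}\label{bench}

When $\kappa=0$ the function $u_\alpha$ is linear, and the sender withholds exactly the states below $\alpha+\gamma$. The next lemma describes the resulting equilibria. It is used only for selection.

\begin{lemma}\label{free}
Let $\kappa=0$ and let $F$ be log-concave.
\begin{enumerate}
\item[(i)] Exactly one $t^*>0$ satisfies $t^*-\E[\theta\mid\theta\le t^*]=\gamma$, and $t^*<1$ if and only if $\gamma<1-\mu$.
\item[(ii)] System \eqref{E} has exactly one solution,
\[
\alpha^*=t^*-\gamma,\qquad p^*=F(t^*),\qquad m^*=\E\bigl[\theta\,\one_{\{\theta\le t^*\}}\bigr].
\]
The equilibrium plans are those with $w=\one_{\{\theta\le t^*\}}$ almost surely.
\item[(iii)] All equilibria give the sender the same payoff. The receiver's payoff is lowest in the coarse one, and is strictly higher whenever the certified posterior mean has a nondegenerate distribution.
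\end{enumerate}
\end{lemma}

The coarse equilibrium, in which the sender learns only whether $\theta\le t^*$, is therefore the \textbf{Pareto-worst} free-learning equilibrium.

\section{Main Analysis}\label{main}

\subsection{Existence}

\begin{theorem}\label{exist}
For any prior with a positive density, any bounded and strictly convex $c$, and any $\kappa,\gamma>0$, the covert game has an equilibrium. There can be more than one, even with a uniform prior and a quadratic cost.
\end{theorem}

The idea is as follows. At the conjecture $\alpha=0$ the receiver cannot overvalue silence, and at $\alpha=1$ he cannot undervalue it. Some conjecture must then admit a best response with $m\ge\alpha p$ and also one with $m\le\alpha p$. A suitable average of the two solves \eqref{E}.

The form of the equilibria, which WZ establish along the way, follows directly.

\begin{corollary}\label{shape}
Let $\kappa>0$. In any equilibrium the sender does one of three things. She learns nothing and always certifies, which the belief $\alpha=0$ sustains. Or she learns nothing and never certifies, with $\alpha=\mu$. Or she acquires exactly two posterior means, withholds the lower, which equals $\alpha<\mu$, and certifies the higher.
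\end{corollary}

\subsection{Uniform Prior, Quadratic Cost Example}\label{example}

This example proves the second sentence of Theorem~\ref{exist}. Let $F$ be uniform, $c(x)=(x-\frac12)^2$, $\gamma=\frac14$ and $\kappa\ge1$. These primitives meet all the assumptions of WZ.

Suppose $\alpha=\frac12$. Net of $\kappa c(x)$, withholding $x$ yields at most $\frac12$, and certifying it yields at most
\[
x-\tfrac14-(x-\tfrac12)^2=\tfrac12-(1-x)^2\le\tfrac12 .
\]
Learning nothing and staying silent earns $\frac12$ and confirms the belief. This is one equilibrium.

Suppose $\alpha=0$. Certifying $x$ yields at most $x-\frac14$, and withholding it yields at most
\[
-(x-\tfrac12)^2=x-\tfrac14-x^2\le x-\tfrac14 .
\]
No plan earns more than $\E[x]-\frac14=\frac14$. Learning nothing and certifying earns $\frac14$ and leaves silence off the path. This is a second equilibrium, with a different payoff.

\section{Selecting the Pareto-Worst Equilibrium}\label{limit}

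The free-learning equilibria all share one summary, and a positive acquisition cost forces the sender's plan to be coarse. Selection follows from these two facts and continuity.

\begin{theorem}\label{select}
Fix $\gamma>0$, $c$ and $F$ as in Section~\ref{model}, with $F$ log-concave. Let $\kappa_n>0$ tend to $0$, and choose any equilibrium for each $\kappa_n$. Then the belief after silence, the distribution of $(x,w)$ (in the weak topology), and both players' payoffs converge to those of the Pareto-worst free-learning equilibrium.
\end{theorem}

\begin{proof}
Let $(\alpha_n,p_n,m_n)$ be the corresponding solutions of \eqref{E}. They lie in the compact set $[0,1]\times Z$. Since $K$ is bounded, each of their limit points solves \eqref{E} with $\kappa=0$. By Lemma~\ref{free}(ii), the sequence converges to $(\alpha^*,p^*,m^*)$.

By Lemma~\ref{reduce}, each plan in the sequence is coarse. For a coarse plan and a continuous function $g$,
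\[
\E[g(x,w)]=p\,g(x_W,1)+(1-p)\,g(x_C,0),
\]
which is continuous in $(p,m)\in Z$. Hence the distribution of $(x,w)$ converges to that of the coarse plan with summary $(p^*,m^*)$, which is Pareto-worst by Lemma~\ref{free}(iii). In a coarse equilibrium the receiver's action is $x$. He gets $\E[x^2]-\E[\theta^2]$ and the sender gets $\mu-\gamma(1-p)-\kappa K(p,m)$, so the payoffs converge too.
\end{proof}

WZ reach this theorem by first showing that equilibria are monotone partitional when $\kappa$ is small (their Lemma 5.1). Here that fact is a consequence of the theorem.

\begin{corollary}\label{threshold}
Let $F$ be log-concave, $c$ differentiable on $(0,1)$, and $0<\gamma<1-\mu$. For all sufficiently small $\kappa>0$, in every equilibrium there is a $t\in(0,1)$ such that $w=\one_{\{\theta\le t\}}$ and $x=\E[\theta\mid w]$ almost surely.
\end{corollary}

\section{Discussion}\label{disc}

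The proofs separate the roles of the assumptions.
\begin{enumerate}
\item Convexity of $c$ makes the sender's problem a concave program in the plane, which gives existence.
\item Strict convexity of $c$ makes every equilibrium with costly evidence coarse, which is why the limit is the worst free-learning equilibrium.
\item Log-concavity of $F$ serves only to make the free-learning threshold unique, and differentiability of $c$ is needed only for Corollary~\ref{threshold}.
\end{enumerate}

\appendix

\section{Equilibrium Definition}\label{eqdef}

A covert equilibrium in Appendix A of WZ has three requirements. First, the receiver's posterior mean is $x$ after a certificate $x$. After silence it is computed from the equilibrium strategy, whichever signal was in fact chosen. Second, his action equals his posterior mean. Third, the sender's signal and certification rule jointly maximize her expected payoff. These are the conditions of Section~\ref{model}. When silence is off the path WZ use the belief $0$, and Corollary~\ref{shape} shows that we may do so too.

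An equilibrium plan also extends to a sequentially rational strategy. Once the acquisition cost is sunk, the sender is choosing between $\alpha$ and $x-\gamma$, and a plan that maximizes \eqref{payoff} picks the larger almost surely. Let her pick the larger on the exceptional null set and after every other signal as well. This changes neither the summary nor the payoffs.

\section{Omitted Proofs}\label{proofs}

\subsection{Lemma \ref{reduce} Proof}\label{pfreduce}

\begin{proof}
\emph{The set $Z$.} A plan with $\sigma(\theta)=\Pr(w=1\mid\theta)$ has summary $(\int\sigma\,dF,\int\theta\sigma\,dF)$. Conversely, given any measurable $\sigma\colon[0,1]\to[0,1]$, the sender can run a pass-fail test that fails with probability $\sigma(\theta)$ and withhold exactly when it fails. This is a coarse plan with that summary.\footnote{If both results have posterior mean $\mu$, she can equivalently learn nothing and withhold with probability $p$.} So every point of $Z$ comes from a coarse plan, and $Z$ is convex, being a linear image of the convex set of such $\sigma$.

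For every $t\ge0$,
\begin{equation}\label{np}
tp-m=\int(t-\theta)\,\sigma(\theta)\,dF\le\int(t-\theta)\,\one_{\{\theta\le t\}}\,dF,
\end{equation}
with equality if and only if $\sigma=\one_{\{\theta\le t\}}$ almost everywhere. Taking $t=F^{-1}(p)$ shows that the least $m$ compatible with $p$ is $Q(p)=\int_0^{F^{-1}(p)}\theta\,dF$. Applying this to $1-\sigma$, the greatest is $\mu-Q(1-p)$. Thus $Z$ is the region between two continuous graphs over $[0,1]$, and is compact.

\emph{The function $K$.} On $\{0\le m\le p\}$ let $k(p,m)=p\,c(m/p)$, with $k(0,0)=0$. It is continuous because $c$ is continuous and bounded. It is convex because it is the supremum of $rp+sm$ over the affine functions $r+sx$ lying below $c$. Hence $K(p,m)=k(p,m)+k(1-p,\mu-m)$ is continuous and convex.

\emph{Equilibrium.} The payoff \eqref{payoff} equals
\[
\mu-\gamma+u_\alpha(p,m)-\kappa\bigl(\E[c(x)]-K(p,m)\bigr).
\]
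Since $K(p,m)=\E\bigl[c(\E[x\mid w])\bigr]$ and $c$ is strictly convex, Jensen's inequality shows that the last bracket is nonnegative and vanishes exactly for coarse plans. Every summary is attained by a coarse plan. So a plan is optimal if and only if its summary maximizes $u_\alpha$ and, when $\kappa>0$, it is coarse. Finally, $m=\alpha p$ is Bayes' rule when $p>0$ and holds automatically when $p=0$.
\end{proof}

\subsection{Lemma \ref{free} Proof}

\begin{proof}
(i) Set $F=1$ on $[1,\infty)$, so that $\log F$ is concave on $(0,\infty)$. For $t>0$, integration by parts gives
\[
\xi(t):=t-\E[\theta\mid\theta\le t]=\int_0^t\frac{F(t-s)}{F(t)}\,ds .
\]
For $0<s<t$ the integrand is positive and, by log-concavity, nondecreasing in $t$. So $\xi$ is strictly increasing. It is also continuous, with $\xi(t)\le t$ everywhere and $\xi(t)=t-\mu$ for $t\ge1$. Both claims follow.

(ii) Put $t=\alpha+\gamma>0$. By \eqref{np}, a plan's summary maximizes $u_\alpha=tp-m$ if and only if $w=\one_{\{\theta\le t\}}$ almost surely. Then $p=F(t)>0$, and $m=\alpha p$ reads $\xi(t)=\gamma$, that is, $t=t^*$. The resulting $\alpha^*=\E[\theta\mid\theta\le t^*]$ does lie in $[0,1]$.

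(iii) In every equilibrium the sender gets $\mu-\gamma(1-p^*)$. The receiver's action $a$ is the expectation of $\theta$ given the message, and the message reveals $w=\one_{\{\theta\le t^*\}}$. Let $b=\E[\theta\mid w]$, which is his action in the coarse equilibrium. Then
\[
\E[(\theta-b)^2]=\E[(\theta-a)^2]+\E[(a-b)^2].
\]
The last term is nonnegative, and is positive if the certified posterior mean is nondegenerate.
\end{proof}

\subsection{Theorem \ref{exist} Proof}\label{pfmain}

\begin{proof}
By Lemma~\ref{reduce}, $u_\alpha$ is continuous and concave on the compact convex set $Z$, so $B(\alpha)=\argmax_Z u_\alpha$ is nonempty and convex. Define
\begin{align*}
A_+&=\{\alpha\in[0,1]: m\ge\alpha p\text{ for some }(p,m)\in B(\alpha)\},\\
A_-&=\{\alpha\in[0,1]: m\le\alpha p\text{ for some }(p,m)\in B(\alpha)\}.
\end{align*}
Each set is closed: it is the projection of a subset of the compact set $[0,1]\times Z$ defined by weak inequalities between continuous functions. Together they cover $[0,1]$. Since $0\le m\le p$ on $Z$, we have $0\in A_+$ and $1\in A_-$. As $[0,1]$ is connected, some $\alpha$ lies in both.

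On the convex set $B(\alpha)$, the linear function $m-\alpha p$ then takes a nonnegative value and a nonpositive value, so it vanishes at some point. That point solves \eqref{E}, and a coarse plan with that summary forms an equilibrium with $\alpha$. Section~\ref{example} shows that the equilibrium need not be unique.
\end{proof}

\subsection{Corollary \ref{shape} Proof}

\begin{proof}
The plan is coarse, so $x=\mu$ almost surely if $p\in\{0,1\}$. If $p=0$, lowering $\alpha$ to $0$ leaves the plan's payoff unchanged and raises that of no other plan. If $p=1$, then $\alpha=\mu$. If $0<p<1$, then $x_W=\alpha$. Moreover $x_C\ge\alpha+\gamma$, or else the sender would gain by withholding everything. Hence $x_W<x_C$, and their weighted average $\mu$ lies strictly between them.
\end{proof}

\subsection{Corollary \ref{threshold} Proof}

\begin{proof}
It suffices to prove the claim for large $n$ along any sequence as in Theorem~\ref{select}. Since $t^*<1$, the quantities $p_n$, $x_{W,n}$ and $x_{C,n}$ converge to points of $(0,1)$. As $c'$ is bounded on compact subsets of $(0,1)$,
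\[
\frac{\partial u_{\alpha_n}}{\partial m}(p_n,m_n)=-1+\kappa_n\bigl(c'(x_{C,n})-c'(x_{W,n})\bigr)<0
\]
for large $n$. Optimality then forces $m_n$ to take its least feasible value, $Q(p_n)$. This is the equality case of \eqref{np} with $t=F^{-1}(p_n)$, so $w=\one_{\{\theta\le t\}}$ almost surely. Coarseness gives $x=\E[\theta\mid w]$.
\end{proof}

\end{document}
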